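# The Spearman-Brown Formula and Reliabilities of Optimally Scored Random Test Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reliability of the sum score of a random test form is known to approach 1 at the Spearman-Brown rate, whatever the dimensionality of the items. This article determines what happens if the form is scored optimally. The latent vector is normal and may have infinitely many dimensions, the items have log-concave response functions with bounded discrimination, and the trait is any square-integrable function of the latent vector. It is proved that the marginal reliability, rescaled to unit test length, converges with probability 1 to $1/(1+\lambda)$, where $\lambda$ is the population mean of the information bound. This requires no smoothness or sparsity conditions, and no scoring rule has a higher limit. The Spearman-Brown formula is asymptotically valid exactly if the limit is positive, which can fail even for parallel items. The limit is a harmonic mean of constants of the item pool. At every finite length, the corresponding mixture of Spearman-Brown curves gives the mean unreliability within a factor that does not depend on the dimension.

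Keywords: marginal reliability, item response theory, Spearman-Brown, random test forms, efficiency, convergence.

---

The Spearman-Brown formula (Brown, 1910; Spearman, 1910) converts the reliability $x$ of a test into the reliability

$$SB(x,n)=\frac{nx}{1+(n-1)x}$$

of a test that is $n$ times as long. Its derivation uses parallel items. Ellis (2023; see also Ellis & Sijtsma, 2024) showed that random sampling of items is enough for long tests. If the sum score of $n$ random items has reliability $\rho_n$, then with probability 1

$$SB(\rho_n,1/n)\to\frac{\operatorname{var}(T_\infty)}{\operatorname{var}(T_\infty)+\mathbb E(\varepsilon^2)},\tag{1}$$

where $T_\infty$ is the universe score and $\mathbb E(\varepsilon^2)$ is the mean item error variance. The pool may have infinitely many dimensions.

Ellis wanted to know whether the formula can be trusted in item response theory (IRT), and whether this depends on dimensionality. His proof applies the law of large numbers to the score, and is therefore tied to sums. A test maker who has an IRT model will often report the expected a posteriori (EAP) score instead (Bock & Mislevy, 1982). Does its reliability also obey the formula, in any dimension? What is the largest limit that any scoring rule can attain in (1)? And what replaces the formula in short tests? This article answers these questions for a class of models that contains the multidimensional two-parameter logistic (2PL), normal ogive, graded response, partial credit, and linear factor models.

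The next section reviews earlier work. After the notation has been introduced, two theorems on long tests and one on short tests are presented, followed by examples. The proofs are in the appendix.

## The Spearman-Brown Formula in Item Response Theory

In unidimensional IRT the error variance is customarily approximated by the reciprocal of the test information, and reliabilities are obtained by averaging over the population (Cheng et al., 2012; Green et al., 1984; Lee, 2026). Since information is additive, this leads to prophecy formulas (Raju & Oshima, 2005). The approximation rests on posterior normality, which has been proved for a fixed, finite number of dimensions (Chang & Stout, 1993; Kornely & Kateri, 2022). For a smooth trait in finitely many dimensions, the limit found below is the one that these results lead one to expect.

With infinitely many dimensions that reasoning breaks down. Every form leaves most directions unmeasured, and in a nonlinear model the errors in those directions can bias the estimate of the trait. Semiparametric efficiency theorems therefore contain conditions that make this bias negligible (Castillo & Rousseau, 2015). If worst-case performance is required, additional smoothness is unavoidable (Koltchinskii & Li, 2023). Theorem 1 shows that no such condition is needed if errors are averaged over the population, as they are in a reliability coefficient.

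Several tools are borrowed. The lower bounds on the error are versions of the van Trees inequality (Gill & Levit, 1995) and the optimal-bias bound (Ben-Haim & Eldar, 2009; Young & Westerberg, 1971). The upper bounds start from the inequality of Brascamp and Lieb (1976). For a signal in additive normal noise, Klartag and Ordentlich (2024) bounded the squared maximal correlation by an expression of Spearman-Brown form, with a lower bound in the log-concave case. This is the closest precedent of Theorems 2(b) and 3. The main new step is a strong law with a maximal inequality for the inverse of a random information operator (Lemma 5). Its proof uses an exchangeability argument of Mourtada and Rosasco (2022), who obtained bounds in expectation, and weights of the kind used in kernel quadrature (Bach, 2017).

## Notation and General Assumptions

### Assumptions on the Latent Variables and the Items

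Let $\Theta=(\Theta_1,\Theta_2,\dots)$ consist of $d$ independent standard normal variables, with $1\le d\le\infty$. Let $\mathcal H$ be $\mathbb R^d$, or the space of square-summable sequences if $d=\infty$. For $a\in\mathcal H$ the series $\langle a,\Theta\rangle=\sum_l a_l\Theta_l$ converges with probability 1. Correlated dimensions are obtained as such linear combinations.

Each item $\omega$ has a unit vector $a_\omega\in\mathcal H$. Given $\Theta$, its response has a positive density or probability function $p_\omega(x\mid t)$ with $t=\langle a_\omega,\Theta\rangle$. We assume that $p_\omega$ is twice continuously differentiable in $t$, and that for some constant $\kappa$

$$0\le j_\omega(x,t):=-\frac{\partial^2}{\partial t^2}\log p_\omega(x\mid t)\le\kappa\quad\text{for all }\omega,x,t.\tag{2}$$

If the discriminations are at most $\alpha$, then (2) holds with $\kappa=\alpha^2/4$ in the 2PL model and with $\kappa=\alpha^2$ in the normal ogive, graded response, and linear normal models. For generalized partial credit items with scores $0,\dots,K$ it holds with $\kappa=\alpha^2K^2/4$. Difficulties are unrestricted, and item types may be mixed. All functions are assumed jointly measurable.

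### Assumption of Random Selection of Items

The items $R_1,R_2,\dots$ are independent and identically distributed (i.i.d.), and independent of $\Theta$. The test form of length $n$ is $S_n=(R_1,\dots,R_n)$. Given $\Theta$ and $S_\infty=(R_1,R_2,\dots)$, the responses $X_1,X_2,\dots$ are independent and follow the models of their items. We write $\mathbb E_S$ and $\operatorname{var}_S$ for moments conditional on $S_\infty$. These are the moments that a test maker computes for the form at hand. Abbreviate $a_i=a_{R_i}$ and $j_i=j_{R_i}(X_i,\langle a_i,\Theta\rangle)$.

### Definition of Traits, Scores, and Reliabilities

A *trait* is any function $F$ of $\Theta$ with mean 0 and variance 1. Examples are a latent dimension, a composite, the standardized universe score, and a standardized mastery indicator. Its EAP score $\hat F_n=\mathbb E_S(F\mid X_1,\dots,X_n)$ has the smallest mean squared error of all scores. The *marginal reliability* of the form is

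$$\rho(S_n):=\operatorname{var}_S(\hat F_n)=1-u_n,\qquad u_n:=\mathbb E_S(\hat F_n-F)^2 .$$

More generally, a *score* $Y_n$ is any function of $S_n$ and $X_1,\dots,X_n$ with $\operatorname{var}_S(Y_n)<\infty$. Its true score is $T_n=\mathbb E_S(Y_n\mid\Theta)$. Its *classical reliability* is $\operatorname{rel}(Y_n):=\operatorname{var}_S(T_n)/\operatorname{var}_S(Y_n)$, with $0/0=0$. This is the coefficient that occurs in (1).

### Definition of the Spearman-Brown Constant

The information of the pool is the positive operator

$$J=J(\Theta):=\mathbb E(j_1a_1a_1^\top\mid\Theta),$$

whose trace is at most $\kappa$. For a positive operator $\Sigma$, let $\langle b,\Sigma^{-1}b\rangle\in[0,\infty]$ be the limit of $\langle b,(\Sigma+\epsilon I)^{-1}b\rangle$ as $\epsilon\downarrow0$. Let $\mathbb D$ be the space of square-integrable functions $g$ of $\Theta$ that have a weak gradient with $\mathbb E\|\nabla g\|^2<\infty$ (Nualart, 2006, Section 1.2). For $g\in\mathbb D$ define

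$$v_g(\Theta):=\langle\nabla g,J^{-1}\nabla g\rangle,\qquad\lambda(g):=\mathbb E(v_g),$$

and put $\lambda(g)=\infty$ if $g\notin\mathbb D$. Thus $v_g$ is the Cramér-Rao bound per item. The *Spearman-Brown constant* of a trait is

$$h(F):=\frac1{1+\lambda(F)}.$$

## Theorems on Reliabilities in Long Random Test Forms

Let $d_2$ denote the Wasserstein distance between two distributions, that is, the smallest root mean squared difference of variables that have these distributions.

**Theorem 1.** *For every trait $F$, with probability 1,*

$$n\,(1-\rho(S_n))\to\lambda(F)\qquad\text{and}\qquad SB\left(\rho(S_n),\frac1n\right)\to h(F).$$

*If $h(F)>0$, the errors are also asymptotically normal within persons: the conditional distribution $\mu_n$ of $\sqrt n(\hat F_n-F)$ given $\Theta$ and $S_\infty$ satisfies $\mathbb E_S\,d_2^2\big(\mu_n,N(0,v_F(\Theta))\big)\to0$ with probability 1.*

The idea of the proof is to bound the posterior variance by a quadratic form in $(I+\sum_{i\le n}j_ia_ia_i^\top)^{-1}$. The ordinary strong law does not give the limit of this form, because $J^{-1}$ is unbounded if $d=\infty$, and the inverse has norm 1 however long the test is. Lemma 5 shows that $n$ times the quadratic form is nevertheless asymptotically at most $v_F$, and has an integrable supremum.

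The theorem contains no condition on the decay of the eigenvalues of $J$, and none on $F$. It therefore settles exactly when the formula can be used for prediction in long tests.

> **Corollary 1.** *Let $K_{m,n}=(1-\rho(S_n))/(1-SB(\rho(S_m),n/m))$ be the ratio of the actual to the predicted unreliability. The following holds with probability 1. If $h(F)>0$, then $\sup_{n\ge m}|K_{m,n}-1|\to0$ as $m\to\infty$. If $h(F)=0$, then $K_{m,n}\to\infty$ as $n\to\infty$, for every $m$ with $\rho(S_m)>0$.*

The population does not have to be exactly normal.

> **Corollary 2.** *Suppose that $h(F)>0$ and that $J(\Theta)$ is injective with probability 1. Let $\pi$ be a distribution of $\Theta$ that has a bounded density with respect to the normal distribution, with $\operatorname{var}_\pi(F)>0$. With probability 1, the rescaled marginal reliability in population $\pi$ converges to $\operatorname{var}_\pi(F)/(\operatorname{var}_\pi(F)+\mathbb E_\pi v_F)$.*

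The second theorem returns to the classical reliability of (1), now for arbitrary scores. Let $\rho_{\max}(S_n)$ be the supremum of $\operatorname{rel}(Y_n)$ over all scores of the form, linear or not.

**Theorem 2.** *(a) With probability 1, every sequence of scores whose true scores converge in mean square to a trait $F$ satisfies*

$$\limsup_{n\to\infty}SB\left(\operatorname{rel}(Y_n),\frac1n\right)\le h(F).$$

*For each $F$ with $h(F)>0$, the EAP scores are such a sequence and attain $h(F)$ as a limit, with probability 1.*

*(b) With probability 1, $SB(\rho_{\max}(S_n),1/n)\to\sup_F h(F)$.*

## Theorem on Reliabilities in Short Random Test Forms

**Theorem 3.** *The pool determines an orthonormal basis $F_1,F_2,\dots$ of the centered square-integrable functions of $\Theta$, with constants $r_k=h(F_k)$, that has the following property. For any trait $F$ put*

$$w_k=\operatorname{cor}^2(F,F_k),\qquad M_n=\sum_k w_k\,SB(r_k,n).$$

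*Then $1/h(F)=\sum_k w_k/r_k$, where terms with $w_k=0$ are omitted, and for every $n\ge1$*

$$1-M_n\;\le\;\frac1{\mathbb E(1/u_n)}\;\le\;1-\mathbb E\rho(S_n)\;\le\;(2+\kappa)(1-M_n).$$

The theorem also applies to single forms. By Markov's inequality, $u_n/(1-M_n)$ lies between $1/t$ and $(2+\kappa)t$ with probability at least $1-2/t$.

The factor $2+\kappa$ cannot be reduced by more than a factor 4. To see this, take $d=n=1$ and $F=\Theta$, and let half of the pool consist of linear normal items with information $\kappa$ and the other half of uninformative items. Then $\mathbb Eu_1\ge1/2$, whereas $1-M_1=2/(2+\kappa)$.

Since $SB(\cdot,k)$ is concave for $k\ge1$, we have $M_n\le SB(M_m,n/m)$ for $n\ge m$. The rescaled value $SB(M_n,1/n)$ thus decreases from the weighted arithmetic mean of the $r_k$ to their weighted harmonic mean. For the mixture, therefore, the formula can only overpredict. This is also the direction of the bias that Ellis (2023) observed in simulations with sum scores.

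For linear traits there is a bracket that does not require the basis.

> **Corollary 3.** *Let $F=\langle b,\Theta\rangle$ with $\|b\|=1$, and let $\bar J=\mathbb E\langle b,Jb\rangle$. For every $n$,*
> $$SB\left(h(F),\frac n{1+\kappa}\right)\le\mathbb E\rho(S_n)\le SB\left(\frac{\bar J}{1+\bar J},\,n\right).$$

## Examples

**1. Parallel logistic items.** Let $d=1$ and $F=\Theta$, and let all items have response function $1/(1+e^{-\alpha t})$. Then $1/J=(2+2\cosh\alpha\Theta)/\alpha^2$, and

$$h(F)=\frac{\alpha^2}{\alpha^2+2+2e^{\alpha^2/2}}.$$

For $\alpha=1.7$ this is 0.22, while one item has marginal reliability 0.32. Prediction from one item is thus too optimistic in the long run, although the items are parallel.

**2. Parallel normal ogive items.** With response function $\Phi(\alpha t)$, we have $J(\theta)\sim\alpha^3|\theta|\varphi(\alpha\theta)$ as $|\theta|\to\infty$. Hence $h(\Theta)>0$ if and only if $\alpha<1$. For $\alpha\ge1$ the formula fails, in the sense of Corollary 1, in a strictly parallel and unidimensional pool.

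**3. The universe score.** Consider a 2PL pool of any dimension. Let $P_1=\mathbb E(X_1\mid\Theta,R_1)$, let $\alpha_1$ be the discrimination of item $R_1$, and let $T_\infty=\mathbb E(X_1\mid\Theta)$ be nonconstant. Then

$$\nabla T_\infty=\mathbb E(P_1(1-P_1)\alpha_1a_1\mid\Theta),\qquad J=\mathbb E(P_1(1-P_1)\alpha_1^2a_1a_1^\top\mid\Theta).$$

Completing the square in $v_{T_\infty}=\sup_b\{2\langle b,\nabla T_\infty\rangle-\langle b,Jb\rangle\}$ gives the constant of the standardized universe score:

$$h=\frac{\operatorname{var}(T_\infty)}{\operatorname{var}(T_\infty)+\mathbb E(\varepsilon^2)-\Delta},\qquad\Delta=\mathbb E\,\inf_{b\in\mathcal H}\mathbb E\big(P_1(1-P_1)(1-\alpha_1\langle a_1,b\rangle)^2\mid\Theta\big).$$

For this trait the formula is therefore always asymptotically valid. Comparison with (1) shows that $\Delta$ is exactly the error variance that optimal scoring removes. It is 0 in the Rasch model, and positive in a unidimensional pool with varying discriminations.

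**4. Infinitely many dimensions.** Let an item measure $\Theta_l$ with probability $2^{-l}$, with response function $1/(1+e^{-t})$, and let $F=\sum_l\sqrt{c_l}\,\Theta_l$ with $\sum_l c_l=1$. The dimensions are independent a posteriori, so their posterior variances add. Apply Corollary 3 to each dimension, with $\kappa=1/4$ and $\lambda(\Theta_l)=2^l(2+2\sqrt e)$. This gives

$$\sum_l\frac{c_l}{1+n2^{-l}/4}\le1-\mathbb E\rho(S_n)\le\sum_l\frac{c_l}{1+n2^{-l}/7}.$$

Each dimension has a positive constant, but $h(F)>0$ only if $\sum_l2^lc_l<\infty$. If $c_l$ is proportional to $2^{-\beta l}$ with $0<\beta<1$, the mean unreliability is of order $n^{-\beta}$. Every such power law thus occurs in one and the same pool.

## Discussion

The Spearman-Brown formula is asymptotically valid for an optimally scored random test form if and only if the information bound of the trait has a finite population mean. That mean determines the constant, and no other scoring rule improves on it. Neither parallelism nor dimensionality decides the matter. The formula can fail for parallel unidimensional items, and it holds for the universe score of an infinite-dimensional 2PL pool. What matters is how much of the trait lies in directions, or in parts of the population, on which the pool has little information.

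The results have limitations. Item parameters are taken as known, discriminations are bounded, and Theorem 1 gives no rate of convergence. Normality of the errors is established on average over persons, not for every fixed person. Finally, the three-parameter logistic model violates (2), and I do not know whether Theorem 1 holds for it in infinitely many dimensions. Log-concavity cannot simply be omitted. With response function $1/2+\cos(t)/4$ every odd trait has marginal reliability 0, although $\lambda$ is finite for the odd trait whose derivative is proportional to $\sin^2t$.

## Appendix

Five lemmas are proved first, followed by the theorems and corollaries. For a function $g$ of $\Theta$ we write $\|g\|_2^2=\mathbb E(g^2)$.

Let $\mathcal W$ be the space of vector fields $W$ with finitely many nonzero components, each a polynomial in finitely many $\Theta_l$. Call $W$ *rational* if its coefficients are rational. Put

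$$\delta W=\sum_l(\Theta_lW_l-\partial_lW_l),\qquad Q(W)=\mathbb E\langle W,JW\rangle .$$

We use the following standard facts (Nualart, 2006, Chapter 1).

- Let $g=\sum_\nu c_\nu H_\nu$ be the expansion in orthonormal Hermite polynomials. Then $g\in\mathbb D$ if and only if $\sum_\nu|\nu|c_\nu^2<\infty$, and in that case $\mathbb E(\partial_lg)^2=\sum_\nu\nu_lc_\nu^2$. With $\mathbf e_l$ the $l$th unit vector, $\delta(\mathbf e_l\partial_lH_\nu)=\nu_lH_\nu$.
- Polynomials are dense in $\mathbb D$, and $\mathcal W$ is dense in the square-integrable fields.
- The chain rule holds for continuously differentiable functions with bounded derivatives.
- For $g\in\mathbb D$ and $W\in\mathcal W$, $\mathbb E(g\,\delta W)=\mathbb E\langle\nabla g,W\rangle$.

Part (b) of the first lemma is a simple case of the compactness criterion of Da Prato et al. (1992).

**Lemma 1.** *(a) Let $A$ be a fixed positive operator with finite trace. If $\|g\|_2<\infty$ and $\{\mathbb E(g\,\delta W)\}^2\le\mathbb E\langle W,AW\rangle$ for all $W\in\mathcal W$, then $g\in\mathbb D$ and $\mathbb E(\partial_lg)^2\le A_{ll}$ for all $l$.*

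*(b) Let $\eta_0,\eta_1,\dots$ be finite numbers that tend to 0. The centered $g\in\mathbb D$ with $\sum_{l>k}\mathbb E(\partial_lg)^2\le\eta_k$ for all $k\ge0$ form a relatively compact set in mean square.*

**Proof of Lemma 1.** (a) Let $g'$ be a finite partial sum of the Hermite series of $g$, and take $W=\mathbf e_l\partial_lg'$. Then $\mathbb E(g\,\delta W)=\mathbb E(\partial_lg')^2=:s$, so $s^2\le A_{ll}s$. Let the partial sum increase, and sum over $l$.

(b) The set is bounded. The Hermite terms that have degree above $N$ or involve a coordinate beyond $k$ contribute at most $\eta_0/N+\eta_k$ to $\|g\|_2^2$. Only finitely many terms remain. ∎

**Lemma 2.** *If $\|g\|_2<\infty$, then $\lambda(g)=\sup_{W\in\mathcal W}\{2\mathbb E(g\,\delta W)-Q(W)\}$. Hence $\lambda(g)\le c$ if and only if $\{\mathbb E(g\,\delta W)\}^2\le c\,Q(W)$ for all $W\in\mathcal W$. In both statements rational $W$ suffice.*

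**Proof of Lemma 2.** By scaling $W$, the supremum is at most $c$ if and only if the stated inequality holds. Rational fields suffice by continuity in the coefficients. Since $J\le\kappa\,\mathbb E(a_1a_1^\top)$, a finite supremum implies $g\in\mathbb D$ by Lemma 1(a).

For $g\in\mathbb D$, the supremum equals that of $\mathbb E(2\langle\nabla g,W\rangle-\langle W,JW\rangle)$ over all square-integrable fields. The integrand is at most $v_g$. The choice $W=(J+\epsilon I)^{-1}\nabla g$ gives at least $\mathbb E\langle\nabla g,(J+\epsilon I)^{-1}\nabla g\rangle$, which increases to $\lambda(g)$ as $\epsilon\downarrow0$. ∎

Let $\ell_i$ be the derivative of $\log p_{R_i}(X_i\mid t)$ at $t=\langle a_i,\Theta\rangle$. For $W\in\mathcal W$ put

$$L_n=\sum_{i\le n}\ell_i\langle a_i,W\rangle,\qquad q_i(W)=\mathbb E_S(j_i\langle a_i,W\rangle^2).$$

The $q_i(W)$ are i.i.d. with mean $Q(W)$. The event

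$$\mathcal G=\Big\{\tfrac1n\textstyle\sum_{i\le n}q_i(W)\to Q(W)\text{ for all rational }W\Big\}$$

therefore has probability 1.

**Lemma 3.** *Given $\Theta$ and $S_\infty$, the $\ell_i$ have mean 0 and fourth moments bounded in terms of $\kappa$. Furthermore, $\mathbb E_S(L_n^2)=\sum_{i\le n}q_i(W)$. Every score $Y_n$ satisfies $\mathbb E_S(T_n\delta W)=\mathbb E_S((Y_n-T_n)L_n)$, and hence*

$$\{\mathbb E_S(T_n\delta W)\}^2\le\mathbb E_S(Y_n-T_n)^2\sum_{i\le n}q_i(W).\tag{3}$$

**Proof of Lemma 3.** Fix an item and $t$, and let $\ell=\partial_t\log p(x\mid t)$. By (2),

$$e^{s\ell-\kappa s^2/2}\le p(x\mid t+s)/p(x\mid t)\le e^{s\ell}.$$

Integrating the left inequality shows that $e^{s\ell}$ has expectation at most $e^{\kappa s^2/2}$, which bounds all moments of $\ell$. The right inequality, together with $|\partial_t\ell|\le\kappa$, then justifies differentiating twice under the integral sign. Thus $\ell$ has mean 0, and $\ell^2$ has the same mean as $j$. Conditional independence gives the formula for $\mathbb E_S(L_n^2)$.

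If $Y_n$ is bounded, $T_n$ is a continuously differentiable function of $\langle a_1,\Theta\rangle,\dots,\langle a_n,\Theta\rangle$, with bounded partial derivatives $\mathbb E_S(Y_n\ell_i\mid\Theta)$. The chain rule and integration by parts give $\mathbb E_S(T_n\delta W)=\mathbb E_S(Y_nL_n)$. This extends to all scores by truncation. Finally, $\mathbb E_S(T_nL_n)=0$. ∎

Let $B_n=(I+\sum_{i\le n}j_ia_ia_i^\top)^{-1}$.

**Lemma 4.** *For $g\in\mathbb D$, $\ \mathbb E_S\operatorname{var}_S(g\mid X_1,\dots,X_n)\le\mathbb E_S\langle\nabla g,B_n\nabla g\rangle$.*

**Proof of Lemma 4.** Brascamp and Lieb (1976, Theorem 4.1) proved the following. Let $e^{-U}$ be a probability density on a Euclidean space, where $U$ has a continuous positive definite Hessian. Then every continuously differentiable $g$ with finite variance satisfies $\operatorname{var}(g)\le\mathbb E\langle\nabla g,(\nabla^2U)^{-1}\nabla g\rangle$.

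Let $g$ be a polynomial in $\Theta_1,\dots,\Theta_k$. Both $g$ and the likelihood depend only on the projection of $\Theta$ on the span of $\mathbf e_1,\dots,\mathbf e_k,a_1,\dots,a_n$. The negative log posterior density of this projection has as its Hessian the restriction of $B_n^{-1}$ to that span, which is an invariant subspace. Apply the inequality and average over the responses. Both sides of the result are continuous on $\mathbb D$ because $B_n\le I$, so it extends to all of $\mathbb D$. ∎

Given $\Theta$, the vectors $V_i=\sqrt{j_i}\,a_i$ are i.i.d. with second moment $J(\Theta)$. The next lemma will be applied to them.

**Lemma 5.** *Let $V_1,V_2,\dots$ be i.i.d. in $\mathcal H$ with $\|V_i\|^2\le\kappa$. Put $\Sigma=\mathbb E(V_1V_1^\top)$ and $B_n=(I+\sum_{i\le n}V_iV_i^\top)^{-1}$, and let $b\in\mathcal H$.*

*(a) $\mathbb E\langle b,B_nb\rangle\le\langle b,(I+\frac n{1+\kappa}\Sigma)^{-1}b\rangle$.*

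*(b) If $\gamma:=\langle b,\Sigma^{-1}b\rangle<\infty$, then, with a constant $C_\kappa$ that depends only on $\kappa$,*

$$\limsup_{n\to\infty}n\langle b,B_nb\rangle\le\gamma\ \text{ with probability 1},\qquad\mathbb E\sup_n n\langle b,B_nb\rangle\le C_\kappa\gamma .$$

**Proof of Lemma 5.** Put $B_0=I$. We have

$$\langle b,B_{m+n}b\rangle=\sup_z\Big\{2\langle b,z\rangle-\langle z,B_m^{-1}z\rangle-\sum_{i=m+1}^{m+n}\langle V_i,z\rangle^2\Big\}.$$

Since $-y^2\le c^2-2cy$, it follows for arbitrary numbers $c_i$ that

$$\langle b,B_{m+n}b\rangle\le\langle b',B_mb'\rangle+\sum_{i=m+1}^{m+n}c_i^2,\qquad b'=b-\sum_{i=m+1}^{m+n}c_iV_i.\tag{4}$$

(a) Take $m=0$ and $c_i=\langle z,V_i\rangle/n$, where $z=(\Sigma+\epsilon I)^{-1}b$ and $\epsilon=(1+\kappa)/n$. The expectation of the right side of (4) is at most

$$\|b-\Sigma z\|^2+\epsilon\langle z,\Sigma z\rangle=\epsilon\langle b,(\Sigma+\epsilon I)^{-1}b\rangle,$$

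which is the stated bound.

(b) *Step 1: decomposition.* Fix $\eta\in(0,1]$, and let $C$ denote constants that depend only on $\kappa$ and $\eta$. For $k\ge0$ put

$$n_k=\lceil(1+\eta)^k\rceil,\quad m_k=\lceil\eta n_k\rceil,\quad z_k=(\Sigma+I/n_k)^{-1}b,\quad\beta_k=\|z_k\|^2/n_k .$$

Let $\sigma_l$ be the positive eigenvalues of $\Sigma$ and $b_l$ the corresponding coordinates of $b$. Since $\gamma<\infty$, $b$ has no component in the kernel of $\Sigma$. Since $n_k$ grows geometrically,

$$\sum_k\beta_k=\sum_l\frac{b_l^2}{\sigma_l}\sum_k\frac{n_k\sigma_l}{(1+n_k\sigma_l)^2}\le C\gamma.\tag{5}$$

Let $\phi_k(y)=\langle z_k,y\rangle$ and $\Gamma_k=\mathbb E(\phi_k(V_1)^2V_1V_1^\top)$. Omitting the index $k$, we have

$$\mathbb E\phi(V_1)^2\le\gamma,\qquad\phi(V_1)^2\le\kappa n\beta,\qquad\Gamma\le\kappa n\beta\,\Sigma,\qquad\operatorname{tr}\Gamma\le\kappa\gamma.\tag{6}$$

The vectors $\xi_i=\phi(V_i)V_i-\Sigma z$ have mean 0, and their covariance is at most $\Gamma$. Take $c_i=\phi(V_i)/n$ in (4). Since $b-\Sigma z=z/n$, we get $b'=(z-\sum_i\xi_i)/n$, and therefore

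$$n\langle b,B_{m+n}b\rangle\le U+2\beta+2\Psi,\qquad U=\frac1n\sum_i\phi(V_i)^2,\quad\Psi=\frac1n\sum_{i,i'}\langle\xi_i,B_m\xi_{i'}\rangle .$$

The sums run over $m+1,\dots,m+n$, so these $\xi_i$ are independent of $B_m$. Now $\mathbb EU\le\gamma$ and $\mathbb E(\Psi\mid B_m)\le\operatorname{tr}(B_m\Gamma)$. With $\zeta=U-\mathbb EU+2(\Psi-\mathbb E(\Psi\mid B_m))$, this gives

$$n_k\langle b,B_{m_k+n_k}b\rangle\le\gamma+2\beta_k+2\operatorname{tr}(B_{m_k}\Gamma_k)+\zeta_k.\tag{7}$$

*Step 2: the fluctuations are square summable.* By (6), $\operatorname{var}(U)\le\kappa\beta\gamma$ and $\mathbb E\|\xi_i\|^4\le16\kappa^3n\beta\gamma$. Given $B_m$, the terms of $\Psi$ that belong to different unordered pairs $\{i,i'\}$ are uncorrelated. Hence

$$\operatorname{var}(\Psi\mid B_m)\le\frac1n\mathbb E\|\xi_i\|^4+2\operatorname{tr}(B_m\Gamma B_m\Gamma)\le C\beta\gamma+2\kappa n\beta\operatorname{tr}(B_m\Sigma B_m\Gamma).$$

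The Sherman-Morrison formula gives $B_mV_{m+1}=(1+\langle V_{m+1},B_mV_{m+1}\rangle)B_{m+1}V_{m+1}$. By exchangeability of $V_1,\dots,V_{m+1}$,

$$\mathbb E(B_m\Sigma B_m)\le(1+\kappa)^2\,\mathbb E(B_{m+1}V_{m+1}V_{m+1}^\top B_{m+1})=\frac{(1+\kappa)^2}{m+1}\mathbb E(B_{m+1}-B_{m+1}^2)\le\frac{(1+\kappa)^2}{m+1}I .$$

As $m\ge\eta n$ and $\operatorname{tr}\Gamma\le\kappa\gamma$, we obtain $\mathbb E\zeta_k^2\le C\beta_k\gamma$. By (5), $\mathbb E\sum_k\zeta_k^2\le C\gamma^2$. Thus $\zeta_k\to0$ with probability 1, and $\mathbb E\sup_k|\zeta_k|\le C\gamma$.

*Step 3: the trace vanishes.* Let $\mu$ be the distribution of $V_1$. Since $\Sigma^{1/2}z_k$ converges to the vector with coordinates $b_l/\sqrt{\sigma_l}$, the $\phi_k$ converge in $L^2(\mu)$ to some function $\phi_\infty$. We have

$$\operatorname{tr}(B_{m_k}\Gamma_k)=\int\phi_k^2\langle y,B_{m_k}y\rangle\,d\mu(y)\le2\kappa\int(\phi_k-\phi_\infty)^2d\mu+2\int\phi_\infty^2\langle y,B_{m_k}y\rangle\,d\mu(y).$$

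The last integral is nonincreasing in $k$. Its expectation tends to 0 by (a) and dominated convergence, because $\mu$-almost every $y$ is orthogonal to the kernel of $\Sigma$. So the trace tends to 0 with probability 1.

*Step 4: intermediate lengths.* Put $N_k=m_k+n_k$. For $N_k\le N<N_{k+1}$, the quantity $N\langle b,B_Nb\rangle$ is at most $N_{k+1}/n_k$ times the left side of (7). This factor tends to $(1+\eta)^2$. The upper limit is thus at most $(1+\eta)^2\gamma$ with probability 1, and we let $\eta\downarrow0$ along a sequence.

For the maximal inequality take $\eta=1$, so that $N_0=2$ and the factor is 4. Use (7) together with (5), the bound $\operatorname{tr}(B_{m_k}\Gamma_k)\le\kappa\gamma$, and Step 2. The remaining length satisfies $\langle b,B_1b\rangle\le\|b\|^2\le\kappa\gamma$. ∎

**Proof of Theorem 1.** Let $T_n$ be the true score of $\hat F_n$, so that $u_n=\mathbb E_S(F-T_n)^2+\mathbb E_S(\hat F_n-T_n)^2$. Write

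$$\mathbb E(F\delta W)=\mathbb E_S((F-T_n)\delta W)+\mathbb E_S(T_n\delta W).$$

By (3) and the Cauchy-Schwarz inequality,

$$\{\mathbb E(F\delta W)\}^2\le u_n\Big(\|\delta W\|_2^2+\sum_{i\le n}q_i(W)\Big).\tag{8}$$

On $\mathcal G$, if $c=\liminf nu_n$ is finite, then $\{\mathbb E(F\delta W)\}^2\le c\,Q(W)$ for all rational $W$. Lemma 2 therefore gives $\liminf nu_n\ge\lambda(F)$.

For the converse we may assume $\lambda(F)<\infty$. By Lemma 4, $nu_n\le\mathbb E_S(Z_n)$, where $Z_n=n\langle\nabla F,B_n\nabla F\rangle$. Lemma 5(b), applied given $\Theta$ with $b=\nabla F$, shows that $\limsup Z_n\le v_F$ with probability 1 and that $\mathbb E\sup_nZ_n\le C_\kappa\lambda(F)$. The conditional reverse Fatou lemma now yields

$$\limsup nu_n\le\mathbb E_S(v_F)=\lambda(F)$$

with probability 1. The second limit in the theorem follows from $SB(\rho(S_n),1/n)=(1-u_n)/(1-u_n+nu_n)$.

To prove normality, let $\lambda(F)<\infty$, put $G_n=\sqrt n(\hat F_n-F)$, and fix a rational $W$. Since $u_n\to0$, Lemma 3 gives $\mathbb E_S(G_nL_n/\sqrt n)=\mathbb E_S(T_n\delta W)\to\mathbb E(F\delta W)$. With probability 1, therefore,

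$$\mathbb E_S(G_n-L_n/\sqrt n)^2\to\lambda(F)-2\mathbb E(F\delta W)+Q(W)=:D(W).\tag{9}$$

By Lemma 2, $D(W)$ can be made arbitrarily small. Put $s^2=\langle W,JW\rangle$. From $\langle\nabla F,W\rangle\le s\sqrt{v_F}$ we get $\mathbb E(s-\sqrt{v_F})^2\le D(W)$.

Given $\Theta$ and $S_\infty$, the terms of $L_n$ are independent and centered, with bounded fourth moments. The conditional variance of $L_n/\sqrt n$ converges to $s^2$ with probability 1, by the strong law given $\Theta$. By Lyapunov's theorem and the convergence of the variances, the $d_2$ distance between its conditional distribution and $N(0,s^2)$ tends to 0. The square of this distance is at most $4\kappa\|W\|^2$, so dominated convergence applies. The triangle inequality then gives

$$\limsup_n\mathbb E_S\,d_2^2(\mu_n,N(0,v_F))\le4D(W).$$

Take the infimum over rational $W$. ∎

**Proof of Corollary 1.** Direct calculation gives $K_{m,n}=u_n+\rho(S_m)\,nu_n/(mu_m)$. Some $W$ has $\mathbb E(F\delta W)\ne0$, so $u_m>0$ by (8). Both claims now follow from Theorem 1. ∎

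**Proof of Corollary 2.** By Lemma 4, Lemma 5(a), and injectivity of $J$, the expected posterior variance of each $\Theta_l$ tends to 0. Given $S_\infty$, it is nonincreasing in $n$. For almost every $S_\infty$, therefore, $\Theta$ is almost surely a function of the response sequence. Fix such an $S_\infty$ for which Theorem 1 and (9) also hold, and write $X=(X_1,\dots,X_n)$. Let $\psi$ be the density of $\pi$. By martingale convergence, $\psi_n=\mathbb E_S(\psi\mid X)\to\psi$ in mean square.

Let $G_n$ be as above, computed with the normal prior. Then $n$ times the minimal mean squared error in population $\pi$ equals

$$\mathbb E_S(\psi G_n^2)-\mathbb E_S(\psi A_n^2),$$

where $A_n$ is the conditional mean of $G_n$ given $X$ under $\pi$. The first term tends to $\mathbb E(\psi v_F)$, by the $d_2$ convergence and the boundedness of $\psi$.

Since $\mathbb E_S(G_n\mid X)=0$, we have $A_n=\mathbb E_S(G_n(\psi-\psi_n)\mid X)/\psi_n$. The numerator tends to 0 in mean, and $\psi>0$ almost surely under $\pi$. Hence $A_n\to0$ in probability under $\pi$. The variables $L_n/\sqrt n$ have bounded fourth moments, so (9) shows that the $G_n^2$ are uniformly integrable. The same then holds for $G_n^2$ and $A_n^2$ under $\pi$, and the second term tends to 0. ∎

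**Proof of Theorem 2.** Put $\varepsilon_n^2=\mathbb E_S(Y_n-T_n)^2$. Then

$$SB(\operatorname{rel}(Y_n),1/n)=\frac{\operatorname{var}_S(T_n)}{\operatorname{var}_S(T_n)+n\varepsilon_n^2}.$$

(a) On $\mathcal G$, suppose that $T_n\to F$ and $n\varepsilon_n^2\to c<\infty$ along a subsequence. Then (3) and Lemma 2 give $c\ge\lambda(F)$, which proves the inequality. For the EAP score, $u_n=\mathbb E_S(F-T_n)^2+\varepsilon_n^2$. If $\lambda(F)<\infty$, Theorem 1 thus implies $T_n\to F$ and $\limsup n\varepsilon_n^2\le\lambda(F)$.

(b) Applying (a) to countably many traits shows that the lower limit is at least $\sup_Fh(F)$. For the upper limit, put $A^{(n)}=n^{-1}\sum_{i\le n}a_ia_i^\top$. The strong law, applied for each $k$, implies that with probability 1

$$\sup_n\sum_{l>k}A^{(n)}_{ll}\to0\quad\text{as }k\to\infty .$$

Assume this event and $\mathcal G$, and suppose that $SB(\rho_{\max}(S_n),1/n)\to c>0$ along a subsequence. Choose scores whose true scores have mean 0 and variance 1, with $n\varepsilon_n^2\to1/c-1$. By (3), $T_n$ satisfies the hypothesis of Lemma 1(a) with $A=n\varepsilon_n^2\kappa A^{(n)}$. By Lemma 1(b), a further subsequence of $T_n$ converges in mean square to a trait $F$. The argument of (a) holds on $\mathcal G$ for all traits simultaneously, and gives $c\le h(F)$. ∎

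**Proof of Theorem 3.** Consider the centered functions $g$ with $\lambda(g)<\infty$. On this space $\lambda$ is a quadratic form with $\|g\|_2^2\le\mathbb E\|\nabla g\|^2\le\kappa\lambda(g)$. By Lemma 2, $\lambda$ is lower semicontinuous in mean square, so the space is complete in the norm $\sqrt\lambda$. By Lemmas 1 and 2, its unit ball is relatively compact in mean square.

The spectral theorem for compact operators now gives an orthogonal basis of this space that is orthonormal in mean square. Complete it, if necessary, to an orthonormal basis $F_1,F_2,\dots$ of all centered square-integrable functions. Put $\lambda_k=\lambda(F_k)$, which is infinite for the added functions. Then $\lambda(\sum_kc_kF_k)=\sum_k\lambda_kc_k^2$, with $\infty\cdot0=0$. This gives the formula for $1/h(F)$. Minimizing term by term also gives

$$\inf_g\Big\{\|F-g\|_2^2+\frac{\lambda(g)}n\Big\}=\sum_kw_k\frac{\lambda_k}{n+\lambda_k}=1-M_n,\tag{10}$$

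where the fraction is 1 if $\lambda_k=\infty$.

For the first inequality, let $c=1/\mathbb E(1/u_n)$. Dividing (8) by $u_n$ and taking expectations yields

$$\{\mathbb E(F\delta W)\}^2\le c\,\{\|\delta W\|_2^2+nQ(W)\}\quad\text{for all }W\in\mathcal W .$$

The map $(\delta W,\sqrt nJ^{1/2}W)\mapsto\mathbb E(F\delta W)$ is thus a well-defined linear functional of norm at most $\sqrt c$. By the Riesz representation theorem there are a function $y$ and a field $Z$ with $\|y\|_2^2+\mathbb E\|Z\|^2\le c$ and

$$\mathbb E((F-y)\delta W)=\sqrt n\,\mathbb E\langle Z,J^{1/2}W\rangle\quad\text{for all }W\in\mathcal W .$$

Lemma 2 gives $\lambda(F-y)\le n\,\mathbb E\|Z\|^2$. Taking $g=F-y$ in (10) shows that $1-M_n\le c$. The second inequality is Jensen's.

For the third inequality, let $N(g)^2=\mathbb E\operatorname{var}_S(g\mid X_1,\dots,X_n)$. Then $N$ is a seminorm with $N(g)\le\|g\|_2$. Lemmas 4 and 5(a) give $N(g)^2\le(1+\kappa)\lambda(g)/n$. For every $g$, therefore,

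$$\mathbb Eu_n=N(F)^2\le\Big(\|F-g\|_2+\sqrt{(1+\kappa)\lambda(g)/n}\Big)^2\le(2+\kappa)\Big(\|F-g\|_2^2+\frac{\lambda(g)}n\Big).$$

Take the infimum over $g$ and use (10). ∎

**Proof of Corollary 3.** In (8), take for $W$ finite truncations of the constant field $b$. In the limit, $\mathbb E(1/u_n)\le1+n\bar J$. Hence $\mathbb Eu_n\ge1/(1+n\bar J)$, which is the upper bound.

For the lower bound we may assume $\lambda(F)<\infty$. Put $n'=n/(1+\kappa)$. Lemmas 4 and 5(a) give

$$\mathbb Eu_n\le\mathbb E\langle b,(I+n'J)^{-1}b\rangle .$$

The right side is an average of $y/(y+n')$ over the reciprocal eigenvalues $y$ of $J(\Theta)$, weighted by the squared coordinates of $b$ and by the distribution of $\Theta$. The corresponding average of $y$ is $\lambda(F)$. By concavity, $\mathbb Eu_n\le\lambda(F)/(\lambda(F)+n')=1-SB(h(F),n')$. ∎
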